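\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\trans}{^\top}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\proof}{\noindent\textbf{Proof.\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On locally best rank one approximation of high order tensors\\ in average polynomial time}
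\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that a locally best rank one approximation of a real $n\times\cdots\times n$ tensor of order $d\ge12$ can be computed in average polynomial time, in the sense of Smale's 17th problem. We give a randomized method, in the real number model, that returns a certified point from which Newton's method converges quadratically to a nondegenerate local maximum. Its expected cost on Gaussian input is $O(d^{11}n^3)$ times the number $n^d$ of entries. Outside a set of tensors of Gaussian measure at most $6\exp(-cn^{d-10}/d^{22})$, every single run succeeds with probability at least $1/2$. This follows from a concentration theorem for randomly rotated methods that make few linear measurements of a tensor. For fixed $d$ and large $n$ we also obtain guarantees, valid with overwhelming probability, for Gaussian tensors altered by an adversary within a Frobenius ball ($d\ge16$), and for tensors with independent standardized subgaussian entries, such as random signs ($d\ge40$).
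\end{abstract}

\section{Introduction}\label{intro}

In this paper we study the cost of computing a locally best rank one approximation of a real $d$-mode tensor $\cT\in\R^{n\times\cdots\times n}$, where $n\ge2$ and $d\ge3$.

We begin with the notation. The number of entries is $N:=n^d$, and $\an{\cdot,\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm of vectors and tensors. For matrices $\|\cdot\|$ is the operator norm. Let $\rS:=(\rS^{n-1})^d$, and for $\x=(\x_1,\ldots,\x_d)\in\rS$ put
\[
f_\cT(\x):=\an{\cT,\x_1\otimes\cdots\otimes\x_d},\qquad \sigma_1(\cT):=\max_{\x\in\rS}f_\cT(\x).
\]
The squared distance from $\cT$ to the line through $\x_1\otimes\cdots\otimes\x_d$ is $\|\cT\|^2-f_\cT(\x)^2$. So local maxima of $f_\cT$ with a positive value give locally best rank one approximations. The critical points of $f_\cT$ are the real singular vector tuples of $\cT$ \cite{Lim05}. A tensor is called \emph{Gaussian} if its entries are independent standard normal variables.

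Computing $\sigma_1(\cT)$ is NP-hard \cite{HilL13}, so the methods in use aim at a local solution. Friedland, Mehrmann, Pajarola and Suter \cite{FMPS13} call a point \emph{$2$-semi-maximal} if it cannot be improved by changing two of the vectors $\x_i$. As an alternative to alternating least squares (ALS) they introduce the alternating singular value decomposition (ASVD), which works with the matrices
\begin{equation}\label{slices}
M_{ij}(\cT,\x):=\cT\times(\otimes_{k\ne i,j}\x_k)\in\R^{n\times n},\qquad 1\le i<j\le d,
\end{equation}
obtained by contracting all modes but two. They prove that the accumulation points of a greedy variant are $2$-semi-maximal, and they suggest finishing with Newton's method. Convergence of methods of this kind was later established in \cite{WanC14,Usc15,LUZ15,GCC18}, in part under genericity assumptions. Hu and Li \cite{HuL18} proved that ALS converges linearly for almost every tensor.

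These results do not say how much work is needed before Newton's method can take over. Nor does this follow from the bounds for reaching an $\varepsilon$-critical point in time polynomial in $1/\varepsilon$ \cite{NesP06}, since such a point may be far from every critical point. When $\varepsilon$ is given in binary, finding approximate second order points of general smooth functions is PLS-complete, see \cite{KPP26} and the references there.

The question has a standard precise form, that of Smale's 17th problem \cite{Sma98}: can one find a point of immediate quadratic convergence of Newton's method in time polynomial in $N$, on average over Gaussian inputs? For complex polynomial systems the answer is yes \cite{BelP09,Lai17}, even in quasi-linear time \cite{Lai20}, and complex eigenpairs of tensors are treated in \cite{Bre15}. These methods follow one solution along a path of inputs. Over the reals a solution may cease to exist along the path. Montanari and Subag \cite{MonS24} solve real systems with high probability when there are sufficiently more unknowns than equations, which is not the case here. To our knowledge no polynomial bound on the average cost was known, for any fixed $d\ge3$, even for finding an arbitrary real singular vector tuple.

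We answer the question for local maxima of tensors of high order. Arithmetic operations, square roots, comparisons, and draws of a standard normal variable or a uniform random integer have unit cost. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise. Our results are the following.
\begin{enumerate}
\item For all $n\ge2$ and $d\ge12$, a randomized method finds a certified point of quadratic convergence to a nondegenerate local maximum at expected cost $O(d^{11}n^3N)$ on Gaussian input (Theorem~\ref{average}). This is $N^{1+o(1)}$ as $d\to\infty$. All higher moments obey the corresponding bound. The maximum is $2$-semi-maximal and has the singular value gaps that are assumed in the convergence question of \cite[\S4]{FMPS13}.
\item There is a set of Gaussian measure at most $6\exp(-cn^{d-10}/d^{22})$ such that, for \emph{every} tensor outside it, one run succeeds with probability at least $1/2$ (Theorem~\ref{exceptional}). A run uses only $O(d^{11}n^5)$ linear measurements of the tensor.
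\item For fixed $d\ge16$ and large $n$, a Gaussian tensor $\cG$ has the following property with overwhelming probability. A modified run succeeds with probability at least $1/6$ on every tensor within Frobenius distance $c_dn^{(d-13)/4}$ of $\cG$ (Theorem~\ref{adversary}). For comparison, $\sigma_1(\cG)$ is of order $\sqrt n$.
\item For fixed $d\ge40$ and large $n$, the same success probability holds for all but a fraction $\exp(-c_dn^2)$ of the tensors with entries $\pm1$, and similarly for other independent standardized subgaussian entries (Theorem~\ref{universal}).
\end{enumerate}

The proof has two parts. The first is auxiliary. We ascend along a stationary Gaussian sequence of tensors that ends at the input, and we show that this succeeds with constant probability, taken jointly over the input and the run. Such a bound says nothing about the average cost, because the failures could all be due to a fixed set of inputs of substantial measure. The second part excludes this. A run measures so little of a high order tensor that, after a random rotation of each mode, the next run behaves almost as if it had been given a new tensor.

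Several ingredients come from earlier work. Paths of inputs with a stationary law are used in \cite{BelP09}. Reversible chains of Gaussian instances are used by Huang and Sellke \cite{HuaS25} to give evidence that local optima with a dimension-free stability margin are hard to find. (Our margin, relative to the spectral norm, is of order $1/n$ for fixed $d$.) The ascent step is of the type analyzed in \cite{NesP06}. The observation that two independent runs which read few input bits rarely interact is used for Boolean functions by Benjamini, Schramm and Wilson \cite{BSW05}, and it is the closest antecedent of Theorem~\ref{concentration} that we know. We also use Gaussian conditioning, as in \cite{Bol14}, and Lindeberg's replacement method, see \cite{Cha06}.

The paper is organized as follows. Section~\ref{sec:basic} collects facts on local maxima and Newton's method. Section~\ref{sec:trial} describes a single run, and section~\ref{sec:restart} analyzes restarts. The average cost is bounded in section~\ref{sec:average}, and the modified method is treated in section~\ref{sec:mod}. Section~\ref{sec:conc} contains the conclusions. An Appendix gives the facts on adaptive Gaussian measurements that we need.

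\section{Basic facts on local maxima of multilinear forms}\label{sec:basic}

For $\x\in\rS$ and $\xi=(\xi_1,\ldots,\xi_d)\in\x_1^\perp\times\cdots\times\x_d^\perp\cong\R^{d(n-1)}$ let
\[
\x[\xi]:=\left(\frac{\x_i+\xi_i}{\|\x_i+\xi_i\|}\right)_{i=1}^d,\qquad h_{\cT,\x}(\xi):=f_\cT(\x[\xi]).
\]
The first two derivatives of $h_{\cT,\x}$ at $\xi$ can be computed from the matrices \eqref{slices} at $\x[\xi]$. We write
\[
\g(\cT,\x):=\nabla h_{\cT,\x}(0),\qquad H(\cT,\x):=-\nabla^2h_{\cT,\x}(0).
\]
The diagonal blocks of $H(\cT,\x)$ equal $f_\cT(\x)I$. Its $(i,j)$ block is $-A_{ij}$, where $A_{ij}$ is the restriction of $M_{ij}(\cT,\x)$ to $\x_i^\perp\times\x_j^\perp$.

We call $(\x,\xi^{0})$ an \emph{approximate maximum} of $\cT$ if the Newton iterates $\xi^k$ for the equation $\nabla h_{\cT,\x}=0$ satisfy Smale's condition
\begin{equation}\label{smale}
\|\xi^k-\xi^*\|\le2^{1-2^k}\|\xi^0-\xi^*\|,\qquad k\ge0,
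\end{equation}
where $\x^*=\x[\xi^*]$ is a critical point of $f_\cT$ with $H(\cT,\x^*)\succ0$.

\begin{lemma}\label{derivatives}
For $k=1,2,3$ and all $\xi$, the $k$-th derivative of $h_{\cT,\x}$ at $\xi$ has norm at most $(2\sqrt d)^k\sigma_1(\cT)$ as a $k$-linear form.
\end{lemma}
\proof
Fix a direction $\eta$. The line $t\mapsto\x_i+\xi_i+t\eta_i$ has distance at least $1$ from the origin. Hence its normalization moves on a great circle with angle $\theta(t)=\arctan(\alpha(t-t_0))$, where $0\le\alpha\le\|\eta_i\|$. We have $|\theta'|\le\alpha$, $|\theta''|\le\alpha^2$ and $|\theta'''|\le2\alpha^3$. So the first three derivatives of the normalized vector have norms at most $\alpha$, $2\alpha^2$ and $6\alpha^3$. By the Leibniz rule the $k$-th derivative of $h_{\cT,\x}(\xi+t\eta)$ is bounded by
\[
\sigma_1(\cT)\Big(2\sum_i\|\eta_i\|\Big)^k\le(2\sqrt d)^k\sigma_1(\cT)\|\eta\|^k .
\]
Finally, the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal \cite{Ban38}.
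\qed

Given $\gamma,\Lambda>0$, we say that $\xi$ is \emph{$(\gamma,\Lambda)$-regular} for $h$ if
\[
-\nabla^2h(\xi)\succeq\gamma I,\qquad \|\nabla^2h(\xi)^{-1}\nabla h(\xi)\|\le\frac{\gamma}{4\Lambda}.
\]
The next lemma is a form of the Newton--Kantorovich theorem. We include the proof to fix the constants.

\begin{lemma}\label{newton}
Let $\Lambda\ge8d^{3/2}\sigma_1(\cT)$ and let $\xi^0$ be $(\gamma,\Lambda)$-regular for $h=h_{\cT,\x}$. Then $(\x,\xi^0)$ is an approximate maximum, and for all $k\ge0$
\begin{equation}\label{newtonsteps}
-\nabla^2h(\xi^k)\succeq\frac\gamma2I,\qquad\|\xi^{k+1}-\xi^k\|\le\frac\gamma\Lambda\,4^{-2^k}.
\end{equation}
The limit $\x^*$ satisfies $H(\cT,\x^*)\succeq\frac\gamma2I$. It is $2$-semi-maximal, and the two largest singular values of each $M_{ij}(\cT,\x^*)$ differ by at least $\gamma/2$.
\end{lemma}
\proof
By Lemma~\ref{derivatives}, $\nabla^2h$ is $\Lambda$-Lipschitz, so $-\nabla^2h\succeq\frac\gamma2I$ in the ball of radius $\gamma/(2\Lambda)$ about $\xi^0$. As long as the iterates stay in this ball, Taylor's formula gives $\|\xi^{k+2}-\xi^{k+1}\|\le\frac\Lambda\gamma\|\xi^{k+1}-\xi^k\|^2$. Since $\sum_k4^{-2^k}<1/3$, induction shows that they do stay there, that \eqref{newtonsteps} holds, and that they converge to a zero $\xi^*$ of $\nabla h$ with $\|\xi^0-\xi^*\|\le\gamma/(3\Lambda)$. In the same way $\|\xi^{k+1}-\xi^*\|\le\frac\Lambda\gamma\|\xi^k-\xi^*\|^2$, which gives \eqref{smale}.

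The differential $D$ of $\xi\mapsto\x[\xi]$ at $\xi^*$ is invertible, has norm at most $1$, and satisfies $-\nabla^2h(\xi^*)=D\trans H(\cT,\x^*)D$. Hence $H(\cT,\x^*)\succeq\frac\gamma2I$. Put $\lambda=f_\cT(\x^*)$. Restricting $H(\cT,\x^*)$ to the modes $i,j$ gives $\lambda-\|A_{ij}\|\ge\gamma/2$. At a critical point $M_{ij}$ is the direct sum of the scalar $\lambda$ and $A_{ij}$, and the last assertions follow.
\qed

We cannot compute $\sigma_1(\cT)$, so we certify with a cruder bound. The \emph{final check} with parameters $\gamma>0$ and $\beta\ge2$ starts from a pair $(\x,\xi^0)$ and makes $J=\lceil\log_2\beta\rceil$ Newton steps. It accepts, and returns $(\x,\xi^J)$, if these steps are defined and $\xi^J$ is $(\gamma/2,8d^{3/2}\beta)$-regular.

\begin{lemma}\label{check}
If the final check accepts and $\|\cT\|\le\beta$, then it returns an approximate maximum with $H(\cT,\x^*)\succeq\frac\gamma4I$. If $\xi^0$ is $(\gamma,\Lambda)$-regular for some $\Lambda\ge8d^{3/2}\max(1,\sigma_1(\cT))$, then the check accepts, for every $\beta\ge2$.
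\end{lemma}
\proof
The first claim follows from Lemma~\ref{newton} and $\sigma_1(\cT)\le\|\cT\|$. The second follows from \eqref{newtonsteps} and $4^{2^J}\ge4^\beta\ge8\beta$.
\qed

We also recall the size of a Gaussian tensor $\cG$. For $\alpha_i\in[-1,1]$ we have $1-\prod\alpha_i\le\sum(1-\alpha_i)$. Therefore $\|\otimes_i\x_i-\otimes_i\y_i\|^2\le\sum_i\|\x_i-\y_i\|^2$ on $\rS$. The Sudakov--Fernique inequality and Gaussian concentration \cite{Ver18} then give
\begin{equation}\label{size}
\E\,\sigma_1(\cG)\le a:=d\sqrt n,\qquad\Prob(\sigma_1(\cG)>a+t)\le e^{-t^2/2},\qquad\Prob(\|\cG\|>2\sqrt N)\le e^{-N/2}.
\end{equation}

\section{The continuation method}\label{sec:trial}

In this section we describe a single run. For $0<p\le1/12$ set
\begin{equation}\label{parameters}
\gamma=\frac{p^3}{16a},\quad\Lambda=\frac{8d^{3/2}a}{p},\quad K=\left\lceil\frac{64a\Lambda^2}{p\gamma^3}\right\rceil,\quad\delta=K^{-1/2},\quad\rho=\sqrt{1-\delta^2}.
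\end{equation}
Thus $K=O(d^9n^3p^{-12})$ and $1-\rho\le\delta^2$.

The \emph{ascent step} for $\cT$ at $\x$ is defined as follows, with $\g=\g(\cT,\x)$ and $H=H(\cT,\x)$.
\begin{itemize}
\item If $H+\gamma I$ is not positive definite, then the breakdown of its Cholesky factorization yields a unit vector $\uu$ with $\uu\trans H\uu\le-\gamma$. Choose the sign so that $\g\trans\uu\ge0$. Put $\xi=(\gamma/\Lambda)\uu$ and $\nu=\infty$.
\item Otherwise put $\eta=(H+2\gamma I)^{-1}\g$, $\nu=\g\trans\eta$ and $\xi=t\eta$, where $t$ is the largest number in $[0,1]$ with $\|t\eta\|\le\gamma/\Lambda$.
\end{itemize}
The step moves to $\x[\xi]$ if this increases $f_\cT$, and stays at $\x$ if not. We denote the increase by $\Delta(\cT,\x)\ge0$.

\begin{lemma}\label{ascent}
If $\sigma_1(\cT)\le a/p$, then $\Delta(\cT,\x)\ge\min\{\nu/2,\ \gamma^3/(3\Lambda^2)\}$.
\end{lemma}
\proof
By Lemma~\ref{derivatives}, $\Delta\ge\g\trans\xi-\frac12\xi\trans H\xi-\frac\Lambda6\|\xi\|^3$. In the first case this is at least $\gamma^3/(3\Lambda^2)$. In the second case it is at least
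\[
t\nu-\frac{t^2}2\big(\nu-2\gamma\|\eta\|^2\big)-\frac\gamma6t^2\|\eta\|^2\ge\frac{t\nu}2 .
\]
If $t<1$, then $t\|\eta\|=\gamma/\Lambda$, and $\nu\ge\gamma\|\eta\|^2$ gives $t\nu\ge\gamma^3/\Lambda^2$.
\qed

A random change of the tensor pushes the gradient in every direction. If $H$ has a small eigenvalue, then the ascent step turns this push into a large gain. The following lemma states the contrapositive.

\begin{lemma}\label{key}
Let $\cT=\rho\cT'+\delta\cG$, where $\cT'$ and $\cG$ are Gaussian. Let $\x\in\rS$ be a random point such that $(\cT',\x)$ is independent of $\cG$, and assume that $\E\,\Delta(\cT,\x)\le2a\delta^2$. Then with probability at least $1-3p$ the final check with parameters $\gamma,\beta$ accepts $(\x,0)$, for every $\beta\ge2$.
\end{lemma}
\proof
Condition on $(\cT',\x)$ and use in mode $i$ an orthonormal basis that begins with $\x_i$. The vector $\g(\cG,\x)$ consists of the entries of $\cG$ with exactly one index different from $1$. The matrix $H(\cG,\x)$ involves only entries with no such index or with two. Hence, given also $H=H(\cT,\x)$, the vector $\g=\g(\cT,\x)$ is normal with covariance $\delta^2I$.

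Let $\mu$ be the smallest eigenvalue of $H$, with unit eigenvector $\uu$. Each of the events
\[
|\uu\trans\g|<p\delta,\qquad\sigma_1(\cT)>a/p,\qquad\Delta(\cT,\x)>2a\delta^2/p
\]
has probability at most $p$. For the first this is the bound on the normal density, and for the other two it is Markov's inequality. Suppose that none of them occurs. Since $2a\delta^2/p\le\gamma^3/(32\Lambda^2)$, Lemma~\ref{ascent} shows that $H+\gamma I\succ0$ and
\[
\frac{p^2\delta^2}{\mu+2\gamma}\le\nu\le\frac{4a\delta^2}p .
\]
So $\mu+2\gamma\ge4\gamma$. Thus $H\succeq2\gamma I$ and $H\succeq\frac12(H+2\gamma I)$, whence
\[
\|H^{-1}\g\|^2\le\frac{\g\trans H^{-1}\g}{2\gamma}\le\frac\nu\gamma\le\frac{4a\delta^2}{p\gamma}\le\Big(\frac\gamma{4\Lambda}\Big)^2 .
\]
Therefore $0$ is $(\gamma,\Lambda)$-regular, and Lemma~\ref{check} applies.
\qed

A \emph{trial} on a tensor $\cT$ uses $p=1/12$ and consists of three stages.
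\begin{enumerate}
\item Draw $\ell$ uniformly from $\{1,\ldots,K\}$, and independent Gaussian tensors $\cW_1,\ldots,\cW_\ell$. Set $\cT_\ell=\cT$ and $\cT_{j-1}=\rho\cT_j+\delta\cW_j$ for $j=\ell,\ldots,1$.
\item Start at a fixed point $\x^0\in\rS$. For $j=0,\ldots,\ell-1$ obtain $\x^{j+1}$ from $\x^j$ by one ascent step for $\cT_j$.
\item Apply the final check for $\cT$ to $(\x^\ell,0)$, with parameters $\gamma$ and $\beta=2\sqrt N$.
\end{enumerate}

\begin{prop}\label{trial}
A trial costs $O(d^{11}n^3N)$ operations. It depends on $\cT$ only through $O(d^{11}n^5)$ successively chosen linear functionals. If $\cT$ is Gaussian, then the trial accepts with probability at least $3/4$.
\end{prop}
\proof
There are $O(K)$ ascent and Newton steps. Each needs the matrices \eqref{slices} and at most one more value of the form, and costs $O(d^2N+d^3n^3)=O(d^2N)$. Given $\ell$ and the $\cW_j$, each $\cT_j$ is a known affine function of $\cT$. This proves the first two claims.

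Let $\cT$ be Gaussian. Given $\ell$, corresponding entries of $\cT_i$ and $\cT_j$ have covariance $\rho^{|i-j|}$. So we may regard $\cT_0,\ldots,\cT_\ell$ as the beginning of a sequence
\[
\cT_j=\rho\cT_{j-1}+\delta\cG_j,\qquad j=1,\ldots,K,
\]
where $\cT_0,\cG_1,\ldots,\cG_K$ are independent Gaussian tensors, independent of $\ell$. Continue the ascent along the whole sequence, and put $w_j=\E f_{\cT_j}(\x^{j+1})$. Then $w_j\le a$ and $w_0\ge\E f_{\cT_0}(\x^0)=0$. As $(\cT_{j-1},\x^j)$ is independent of $\cG_j$, we have $\E\,\Delta(\cT_j,\x^j)=w_j-\rho w_{j-1}$. Consequently
\[
\E\,\Delta(\cT_\ell,\x^\ell)=\frac1K\Big(w_K-w_0+(1-\rho)\sum_{j=0}^{K-1}w_j\Big)\le2a\delta^2 .
\]
Now apply Lemma~\ref{key} with $\cT'=\cT_{\ell-1}$, $\cG=\cG_\ell$ and $\x=\x^\ell$.
\qed

Decreasing $p$ lowers the failure probability to $3p$ at a cost proportional to $p^{-12}$. This trade-off is far too weak to give a finite expected cost. We use restarts instead.

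\section{Random restarts}\label{sec:restart}

Let $U=U_1\otimes\cdots\otimes U_d$, where the $U_i$ are independent Haar distributed orthogonal $n\times n$ matrices. The entries of each $U_i$ are uncorrelated and have mean $0$ and variance $1/n$. Hence, for all tensors $q,q'$,
\begin{equation}\label{isotropy}
\E\an{q,Uq'}^2=\frac{\|q\|^2\|q'\|^2}N .
\end{equation}

A \emph{rotated test with $m$ measurements} draws $U$ and an independent random seed $\omega$. For $j=1,\ldots,m$ it chooses a tensor $q_j$ as a Borel function of $(\omega,y_1,\ldots,y_{j-1})$ and observes $y_j=\an{q_j,U\cT}$. It then accepts or rejects according to a Borel function of $(\omega,U,\y)$, where $\y=(y_1,\ldots,y_m)$. We write $s(\cT)$ for the probability that it accepts a fixed tensor $\cT$, and $\bar s:=\E\,s(\cG)$ for Gaussian $\cG$.

If $m\le N$, then we may assume that $q_1,\ldots,q_m$ are always orthonormal. Indeed, we apply Gram--Schmidt and replace a redundant measurement by a new orthogonal one. The original observations can be recovered from the new ones.

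The first step is to show that such a test hardly notices that a few linear functionals of a Gaussian tensor have been fixed.

\begin{lemma}\label{compare}
Let $m\le N$, let $P$ be an orthogonal projection of rank $k$ in $\R^N$, and let $\cX$ be normal with mean $\mu$ and covariance $I-P$. Then
\[
|\E\,s(\cX)-\bar s|\le\frac{4mk}N+\sqrt{\frac{m\|\mu\|^2}N}+\frac{3m\|\mu\|^2}{2N}.
\]
\end{lemma}
\proof
We bound the total variation distance between the laws of $(\omega,U,\y)$ for the inputs $\cG$ and $\cX$. All expectations in this proof refer to the input $\cG$. For this input, by Lemma~\ref{adaptive}(b) in the Appendix, $\y$ is standard normal given $(\omega,U)$. So $\omega$, $U$ and $\y$ are independent.

Let $Q=Q(\omega,\y)$ be the $m\times N$ matrix with rows $q_j$, and put
\[
B=QUPU\trans Q\trans,\qquad\bb=QU\mu .
\]
Since $U$ is independent of $(Q,\y)$, formula \eqref{isotropy} gives
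\begin{equation}\label{moments}
\E\tr B=\E\,\y\trans B\y=\frac{mk}N,\qquad\E\|\bb\|^2=\E(\y\trans\bb)^2=\frac{m\|\mu\|^2}N .
\end{equation}
By Lemma~\ref{adaptive}(b) again, on the set $\tr B\le1/2$ the law for $\cX$ has the following density with respect to the law for $\cG$:
\[
\phi=\det(I-B)^{-1/2}\exp\Big(\tfrac12\|\y\|^2-\tfrac12(\y-\bb)\trans(I-B)^{-1}(\y-\bb)\Big).
\]
On this set $0\preceq B\preceq\frac12I$, so $\det(I-B)\le1$ and $(I-B)^{-1}\preceq I+2B$. Hence
\[
1-\phi\le-\ln\phi\le|\y\trans\bb|+\tfrac12\|\bb\|^2+(\y-\bb)\trans B(\y-\bb)\le|\y\trans\bb|+\tfrac32\|\bb\|^2+2\y\trans B\y .
\]
The total variation distance is at most $\Prob(\tr B>1/2)$ plus the expectation of the right hand side. The claim follows from \eqref{moments} and Markov's inequality.
\qed

\begin{theo}\label{concentration}
For every rotated test with $m\ge1$ measurements, a Gaussian tensor $\cG$ and $0<\varepsilon\le1$,
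\[
\Prob\big(|s(\cG)-\bar s|>\varepsilon\big)\le5\exp\Big(-\frac{\varepsilon^4N}{900\,m^2}\Big).
\]
\end{theo}
\proof
Let $r=\lfloor\varepsilon^2N/(100m^2)\rfloor$. If $r=0$, then the bound exceeds $1$. So assume that $r\ge1$, which implies $m\le N$.

Run the test $r$ times on the same tensor $\cG$, with independent rotations and seeds. Let $X_i$ be the indicator of acceptance in run $i$. Let $\mathcal F_i$ be generated by the rotations, seeds and observations of the first $i$ runs. Let $P_i$ be the projection onto the span of the tensors $U\trans q_j$ used in these runs, with $P_0=0$.

By Lemma~\ref{adaptive}(c), given $\mathcal F_i$ the tensor $\cG$ is normal with mean $P_i\cG$ and covariance $I-P_i$. Moreover, the event $\Omega=\{\|P_r\cG\|^2\le4rm\}$ fails with probability at most $e^{-rm/2}$. On $\Omega$ we have $\|P_{i}\cG\|^2\le4rm$ for all $i\le r$, and the rank of $P_i$ is always at most $rm$. So on $\Omega$ Lemma~\ref{compare} gives
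\[
|\E(X_i\mid\mathcal F_{i-1})-\bar s|\le\frac{4\varepsilon^2}{100}+\frac{2\varepsilon}{10}+\frac{6\varepsilon^2}{100}\le\frac\varepsilon3,\qquad i=1,\ldots,r .
\]

Let $\bar X$ be the average of the $X_i$. By the Azuma--Hoeffding inequality, $\bar X$ differs from the average of the $\E(X_i\mid\mathcal F_{i-1})$ by more than $\varepsilon/3$ with probability at most $2e^{-2r\varepsilon^2/9}$. On the other hand, given $\cG$ the $X_i$ are independent with mean $s(\cG)$. So the same bound holds for the event $|\bar X-s(\cG)|>\varepsilon/3$. Altogether
\[
\Prob(|s(\cG)-\bar s|>\varepsilon)\le4e^{-2r\varepsilon^2/9}+e^{-rm/2}\le5e^{-2r\varepsilon^2/9},
\]
and $r\ge\varepsilon^2N/(200m^2)$.
\qed

No continuity of the test is required. In particular the theorem applies to $k$ steps of ALS, ASVD or their greedy variants in \cite{FMPS13}, run in randomly rotated coordinates, with $m=O(kd^2n^2)$. When $m^2$ is much smaller than $N$, the chance that such a run reaches a prescribed value is therefore nearly the same for almost all tensors.

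A \emph{rotated trial} applies a trial to $U\cT$ and transforms the result back. Drawing and applying $U$ costs $O(dnN)$. From now on $s$ denotes the acceptance probability of a rotated trial. By Proposition~\ref{trial} and Theorem~\ref{concentration} with $\varepsilon=1/4$, there is an absolute constant $0<c_0\le1/2$ such that
\begin{equation}\label{badset}
\Prob\big(s(\cG)<1/2\big)\le5e^{-A},\qquad A:=c_0\,\frac{n^{d-10}}{d^{22}} .
\end{equation}

\begin{theo}\label{exceptional}
For $n\ge2$ and $d\ge3$ there is a set $\Sigma$ of tensors, of Gaussian measure at most $6e^{-A}$, with the following property. For every $\cT\notin\Sigma$ a rotated trial accepts with probability at least $1/2$. Whenever it accepts, it returns an approximate maximum whose limit satisfies $H(\cT,\x^*)\succeq\frac{c}{d\sqrt n}I$.
\end{theo}
\proof
Let $\Sigma$ be the set of $\cT$ with $s(\cT)<1/2$ or $\|\cT\|>2\sqrt N$, and use \eqref{badset}, \eqref{size} and Lemma~\ref{check}.
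\qed

The bound on the measure of $\Sigma$ is of use only for $d\ge11$.

\section{Average complexity}\label{sec:average}

The set $\Sigma$ is small enough to pay for a method of exponential cost, provided that this cost has finite moments. We use the following result of Renegar \cite{Ren92}. The real solvability of a system of $v$ polynomial equations and inequalities of degree at most $D\ge2$ in $k$ unknowns can be decided with $(vD)^{O(k)}$ arithmetic operations and comparisons.

\begin{lemma}\label{reserve}
There is a randomized method whose output, whenever it stops, is an approximate maximum, and whose cost $Z$ on Gaussian input satisfies $(\E Z^q)^{1/q}\le C_q(nd)^{Cnd}$ for every $q\ge1$.
\end{lemma}
\proof
The method proceeds in rounds $i=0,1,\ldots$. Round $i$ uses the parameters \eqref{parameters} with $p=p_i=2^{-i}/12$. It draws a Gaussian tensor $\cW$, forms $\cT'=\rho\cT+\delta\cW$, and computes from $\cT'$ alone a point $\x$ with
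\begin{equation}\label{nearglobal}
f_{\cT'}(\x)\ge\sigma_1(\cT')-a\delta^2 .
\end{equation}
It then applies the final check for $\cT$ to $(\x,0)$ with $\beta=\max(2,\|\cT\|)$, and stops if the check accepts. By Lemma~\ref{check} the output is correct.

To obtain \eqref{nearglobal}, use bisection and Renegar's procedure to find a level $\lambda$ with $0\le\sigma_1(\cT')-\lambda\le a\delta^2/2$. Then bisect the cube $[-1,1]^{nd}$ one coordinate at a time, always keeping a box that meets $\{\x\in\rS:f_{\cT'}(\x)\ge\lambda\}$. Finally normalize the $d$ blocks of the center of the box. On $\rS$ we have $|f_{\cT'}(\x)-f_{\cT'}(\y)|\le\|\cT'\|\sum_j\|\x_j-\y_j\|$, so $O\big(nd\ln(nd(2+\|\cT'\|)/\delta)\big)$ decisions suffice. Hence round $i$ costs at most
\[
Z_i=(nd)^{Cnd}\,(1+i+\|\cT\|+\|\cW\|).
\]

Let $\cT$ be Gaussian. Then $\cT'$ and $\cG=\delta\cT-\rho\cW$ are independent Gaussian tensors, and $\cT=\rho\cT'+\delta\cG$. By \eqref{nearglobal},
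\[
\E\,\Delta(\cT,\x)\le\E\,\sigma_1(\cT)-\rho\,\E f_{\cT'}(\x)\le(1-\rho)a+a\delta^2\le2a\delta^2 .
\]
By Lemma~\ref{key}, round $i$, considered on its own, fails with probability at most $3p_i$. So round $i$ is reached with probability at most $2^{-i}$. The Minkowski and Cauchy--Schwarz inequalities give
\[
(\E Z^q)^{1/q}\le\sum_{i\ge0}2^{-i/(2q)}(\E Z_i^{2q})^{1/(2q)}\le C_q\sqrt N(nd)^{Cnd},
\]
and the factor $\sqrt N$ is absorbed by increasing $C$.
\qed

The complete method is as follows. If $\|\cT\|\le2\sqrt N$, then make independent rotated trials until one accepts, but at most $N$ of them. If none accepts, or if $\|\cT\|>2\sqrt N$, then use the method of Lemma~\ref{reserve}.

\begin{theo}\label{average}
Let $n\ge2$ and $d\ge12$. For any input, if the complete method stops, then it returns an approximate maximum, and the limit of Newton's method is a nondegenerate local maximum and a $2$-semi-maximal point. On Gaussian input the method stops almost surely, and for every $q\ge1$
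\[
\big(\E\,\mathrm{cost}^{\,q}\big)^{1/q}\le C_q\,d^{11}n^3N,
\]
where $C_q$ depends only on $q$.
\end{theo}
\proof
The first claim follows from Lemmas~\ref{newton} and~\ref{check}.

Let $Y\le N$ be the number of trials. For $\cT\notin\Sigma$ the first $k$ trials all fail with probability at most $2^{-k}$. Hence $\E Y^q\le C_q+6N^qe^{-A}$, and the method of Lemma~\ref{reserve} is called with probability at most $2^{-N}+6e^{-A}\le7e^{-A}$. By the Cauchy--Schwarz inequality, the $q$-th moment of the work spent in that method is at most
\[
(7e^{-A})^{1/2}(\E Z^{2q})^{1/2}\le C_q\,e^{-A/2}(nd)^{Cqnd}.
\]
For $d\ge12$ we have
\[
\frac A{nd\ln(nd)}\ge\frac{c_0\,n\,2^{d-12}}{d^{23}\ln(nd)},
\]
which tends to infinity with $n+d$. So $N^qe^{-A}$ and $e^{-A/2}(nd)^{Cqnd}$ are bounded in terms of $q$ alone. The cost of one trial is given by Proposition~\ref{trial}.
\qed

The same bound holds for an input drawn uniformly from the unit sphere of $\R^N$. One first multiplies it by the norm of an independent Gaussian tensor.

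\section{A modified method for perturbed and non-Gaussian tensors}\label{sec:mod}

A set of small Gaussian measure can still be dense, and it can contain all sign tensors. In this section we remove these two weaknesses for a slightly modified method. From here on $d$ is fixed and constants may depend on it. The number $\gamma$ is given by \eqref{parameters} with $p=1/12$.

For $1\le t\le\sqrt N/4$ put
\[
\kappa=\frac{\gamma^2}{2^{15}d^2at}=\frac{c}{n^{3/2}\,t},\qquad\theta=\sqrt{1-\kappa^2}.
\]
A \emph{modified trial} with parameter $t$ draws a Gaussian tensor $\cW$ and makes a rotated trial on $\theta\cT+\kappa\cW$. If this accepts and returns $(\x,\xi)$, then the final check for $\theta\cT$ is applied to $(\x,\xi)$, with parameters $\gamma/4$ and $\max(2,\|\cT\|)$. If that check accepts too, then by Lemma~\ref{check} the result is an approximate maximum of $\theta\cT$, and hence of $\cT$. We then say that the modified trial \emph{succeeds}. For $\sigma_1(\cT)\le t$ its cost is $O(n^3N)$.

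\begin{lemma}\label{transfer}
If $\sigma_1(\cT)\le t$, then the modified trial succeeds with probability at least $\E\,s(\theta\cT+\kappa\cW)-1/12$.
\end{lemma}
\proof
We have $\sigma_1(\cW)\le12a$ with probability at least $11/12$. Suppose that this holds and that the rotated trial accepts. Let $\g,H$ be the gradient and the negative Hessian of $h_{\theta\cT+\kappa\cW,\x}$ at $\xi$, and let $\g',H'$ be those of $h_{\theta\cT,\x}$. Acceptance means that
\[
H\succeq\frac\gamma2I,\qquad\|H^{-1}\g\|\le\frac{\gamma}{128d^{3/2}\sqrt N}\le\frac\gamma{512d^{3/2}t}.
\]
Since $\kappa\sigma_1(\cW)\le\gamma^2/(2048d^2t)$, Lemma~\ref{derivatives} gives
\[
\|H-H'\|\le\frac\gamma4,\qquad\|\g-\g'\|\le\frac{\gamma^2}{1024d^{3/2}t}.
\]
Hence $H'\succeq\frac\gamma4I$ and $\|H'^{-1}H\|\le2$, so
\[
\|H'^{-1}\g'\|\le2\|H^{-1}\g\|+\frac4\gamma\|\g-\g'\|\le\frac\gamma{128d^{3/2}t}.
\]
Thus $\xi$ is $(\gamma/4,8d^{3/2}t)$-regular for $h_{\theta\cT,\x}$, and the last check accepts by Lemma~\ref{check}.
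\qed

In the next theorem the perturbation may be chosen with full knowledge of $\cG$.

\begin{theo}\label{adversary}
For each $d\ge16$ there are $c_1,c>0$ such that the following holds for all large $n$, with $t=c_1n^{(d-13)/4}$. With probability at least $1-e^{-ct^2}$, a Gaussian tensor $\cG$ is such that for every $\cE$ with $\|\cE\|\le t/2$ the modified trial with parameter $t$ succeeds on $\cG+\cE$ with probability at least $1/6$.
\end{theo}
\proof
Put $\pi(\cT)=\Prob\big(s(\theta\cT+\kappa\cW)<1/2\big)$, the probability being over $\cW$. Since $\theta\cG+\kappa\cW$ is Gaussian, \eqref{badset} gives $\E\,\pi(\cG)\le5e^{-A}$. So $\pi(\cG)\le e^{-A/2}$ with probability at least $1-5e^{-A/2}$.

The density of $\theta(\cT+\cE)+\kappa\cW$ with respect to the law of $\theta\cT+\kappa\cW$ has second moment $\exp(\theta^2\|\cE\|^2/\kappa^2)$. Hence by the Cauchy--Schwarz inequality, for all $\cT$ and $\cE$,
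\[
\pi(\cT+\cE)^2\le\pi(\cT)\exp(\|\cE\|^2/\kappa^2).
\]
For $\|\cE\|\le t/2$ the exponent is at most $Cn^3t^4=Cc_1^4n^{d-10}$, which is at most $A/4$ if $c_1$ is small. So on the above event, for large $n$, we have $\pi(\cG+\cE)\le1/2$ for all such $\cE$ at once. Then the expectation in Lemma~\ref{transfer} is at least $1/4$.

Since $d\ge16$, we have $2a\le t/2$ and $1\le t\le\sqrt N/4$ for large $n$. By \eqref{size}, $\sigma_1(\cG)\le t/2$ with probability at least $1-e^{-t^2/32}$, and then $\sigma_1(\cG+\cE)\le t$. Lemma~\ref{transfer} gives the success probability $1/4-1/12$. As $t^2=o(A)$, the theorem follows.
\qed

\begin{theo}\label{universal}
Let $d\ge40$ and $b\ge1$. Assume that the entries $z$ of $\cT$ are independent, with mean $0$, variance $1$ and $\E e^{\lambda z}\le e^{b\lambda^2/2}$ for all real $\lambda$. Then there is $c=c(d,b)>0$ such that for all large $n$, with probability at least $1-e^{-cn^2}$ over $\cT$, the modified trial with parameter $t=n$ succeeds on $\cT$ with probability at least $1/6$.
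\end{theo}
\proof
Take a $\frac1{2d}$-net with at most $(6d)^n$ points in each sphere. Then $\sigma_1(\cT)$ is at most twice the maximum of $f_\cT$ on the product of the nets. A union bound gives $\Prob(\sigma_1(\cT)>n)\le(6d)^{nd}e^{-n^2/(8b)}$. By Lemma~\ref{transfer} it remains to bound the average of $s(\theta\cT+\kappa\cW)$ over $\cW$ from below.

Regard the rotated trial as a rotated test with $m=O(n^5)$ orthonormal measurements. For the analysis only, make it reject also when some entry of some $U\trans q_j$ exceeds $\tau:=n^{1/10}N^{-1/2}$ in modulus. Let $s_0\le s$ be the new acceptance probability, and put
\[
\psi(\cT):=\E_{\cW}\,s_0(\theta\cT+\kappa\cW).
\]

\emph{The Gaussian case.} For Gaussian input $U$ is independent of the $q_j$, as in the proof of Lemma~\ref{compare}. An entry of $U\trans q_j$ has the form $\an{q_j,\uu_1\otimes\cdots\otimes\uu_d}$ with independent uniform unit vectors $\uu_i$. For $k\ge2$ its $k$-th absolute moment is at most $N^{-k/2}$ times the same moment for standard normal vectors. By hypercontractivity \cite[Ch.~5]{Jan97} the latter is at most $(k-1)^{dk/2}$. With $k$ a large constant, a union bound over the $mN$ entries shows that the extra rejection has probability $o(1)$. So $\E\,s_0(\cG)\ge0.7$ for large $n$. Put $r=n^2$. Jensen's inequality and Theorem~\ref{concentration} with $\varepsilon=0.1$ give
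\begin{equation}\label{laplace}
\E e^{-r\psi(\cG)}\le\E e^{-rs_0(\cG)}\le e^{-0.6r}+5e^{-cn^{d-10}}\le2e^{-0.6r}.
\end{equation}

\emph{Dependence on one entry.} Fix any tensor $\cT$ and one position in it. For the input $\theta\cT+\kappa\cW$, the variables $z_j=(y_j-\theta\an{U\trans q_j,\cT})/\kappa$ are independent standard normal given $(\omega,U)$, by Lemma~\ref{adaptive}(a). Let $\alpha_j$ be $\theta/\kappa$ times the entry of $U\trans q_j$ in the chosen position. By Lemma~\ref{adaptive}(b), adding $u$ to that entry of $\cT$ multiplies the density of $\y$ by
\[
\exp(uZ-u^2V/2),\qquad Z=\sum_j\alpha_jz_j,\quad V=\sum_j\alpha_j^2 .
\]
On the event of acceptance we have $|\alpha_j|\le\tau/\kappa$ for all $j$. So in computing $\psi$ we may replace $\alpha_j$ by $0$ whenever it violates this bound. Then $V\le\epsilon^2$, where
\[
\epsilon:=\sqrt m\,\tau/\kappa=O(n^{5.1}N^{-1/2}).
\]
Since $\alpha_j$ is determined before $z_j$ is observed, also $\E e^{\lambda Z}\le e^{\lambda^2\epsilon^2/2}$. The first three derivatives of $\psi$ in the chosen entry are the integrals of $Z$, $Z^2-V$ and $Z^3-3ZV$ over the event of acceptance. Hence the $k$-th derivative is bounded by $C\epsilon^k$ for $k\le3$, uniformly in $\cT$.

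\emph{Replacement of the entries.} Let $F(u)$ be $e^{-r\psi}$ as a function of one entry, the others being fixed. For large $n$ we have $r\epsilon\le1$, so
\[
|F'''(u)|\le C(r\epsilon)^3F(u),\qquad e^{-C|u|}\le F(u)/F(0)\le e^{C|u|}.
\]
Let $z$ be the corresponding entry of $\cT$ and let $z'$ be standard normal. Their first two moments agree. Taylor's formula and the subgaussian bound give
\[
\E F(z)-\E F(z')\le C(r\epsilon)^3F(0)\le C'(r\epsilon)^3\,\E F(z'),
\]
with constants depending on $b$. We replace the $N$ entries one at a time and use \eqref{laplace}. This gives
\[
\E e^{-r\psi(\cT)}\le2\exp\big(C'N(r\epsilon)^3-0.6r\big).
\]
For $d\ge40$ we have $N(r\epsilon)^3=O(n^{21.3-d/2})=o(r)$. By Markov's inequality $\psi(\cT)>1/2$ except with probability $e^{-0.1r+o(r)}$, and Lemma~\ref{transfer} completes the proof.
\qed

\section{Conclusions}\label{sec:conc}

We have shown that for cubical tensors of order at least $12$ a locally best rank one approximation, and with it a $2$-semi-maximal point, can be computed in average polynomial time on Gaussian input. The cost is nearly linear in the number of entries when the order is large. The reason is that restarts on one tensor behave like runs on independent tensors. For larger fixed orders the guarantee for a single run extends to adversarial perturbations and to discrete entries.

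We have not settled the orders $3\le d\le11$. Our argument needs $N/m^2$ to dominate $nd\ln(nd)$, so a trial with fewer measurements would lower the order $12$. The results concern a continuation method built on the matrices \eqref{slices}, and they give no bound on the convergence time of plain ALS or ASVD. We have not optimized the constants, which are too large for the method to be recommended in practice.

\section*{Appendix: Remarks on adaptive Gaussian measurements}

The following standard facts say that adaptively chosen measurements of a normal vector can be treated as if they had been fixed in advance. When rotations and seeds independent of the vector are present, we condition on them first.

\begin{lemma}\label{adaptive}
Let $\cX\in\R^N$ be normal with mean $\mu$ and covariance $\Gamma$. For $j=1,\ldots,M$ let $y_j=\an{q_j,\cX}$, where $q_j$ is a Borel function of $y_1,\ldots,y_{j-1}$. Let $Q(\y)$ be the matrix with rows $q_j$.
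\begin{itemize}
\item[(a)] The conditional law of $\cX$ given $y_1,\ldots,y_j$ is the normal law obtained by treating $q_1,\ldots,q_j$ as constants.
\item[(b)] On the set of $\y$ for which $Q(\y)\Gamma Q(\y)\trans$ is nonsingular, the law of $\y$ has a density. Its value at $\y$ is that of the normal density with mean $Q(\y)\mu$ and covariance $Q(\y)\Gamma Q(\y)\trans$.
\item[(c)] Let $\mu=0$ and $\Gamma=I$, and let $P$ be the projection onto the span of the $q_j$. Given $\y$, the vector $\cX$ is normal with mean $P\cX$ and covariance $I-P$. Moreover $\Prob(\|P\cX\|^2>4M)\le e^{-M/2}$.
\end{itemize}
\end{lemma}
\proof
Given $y_1,\ldots,y_{j-1}$, the vector $q_j$ is a constant. Conditioning a normal law on fixed linear functionals one at a time is the same as conditioning on all of them at once. So (a) follows by induction.

On the set in (b) the conditional variance of each $y_j$, given its predecessors, is positive. The density of $\y$ there is the product of the conditional densities. By (a) this product is the same as for the constant matrix $Q(\y)$.

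The first claim in (c) is a special case of (a). For the second, orthonormalize the $q_j$ in their order, omitting those in the span of their predecessors. By (a), each new coordinate of $\cX$ is standard normal given the past. For every omitted $q_j$ insert an independent standard normal variable. This shows that $\|P\cX\|$ is at most the norm of a standard normal vector in $\R^M$, which exceeds $2\sqrt M$ with probability at most $e^{-M/2}$.
\qed

\end{document}
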